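# Resonant sample sizes in $l_2^2$-$l_p^p$ minimization of wide matrices with Gaussian measurements

Claude

*Autonomous unpublished manuscript*

We study how far the rank estimates of Lu, Zhang and Wu for local minimizers of the $l_2^2$-$l_p^p$ matrix problem ($0<p<1$) can be improved. The data are $q$ noiseless Gaussian measurements of an $m\times n$ matrix of rank $r$, with $m$ fixed and $n\to\infty$. Suppose that $(2r+\gamma)n\le q\le mn$ for a fixed $\gamma>0$, and that $q$ is at least $n^{2/3}\log^3n$ away from every multiple of $n$. Then, with probability tending to one, all local minimizers have rank at most $r$ for every $p$ and every regularization parameter, and the true matrix is the only local minimizer of the equality constrained problem. The exponent $2/3$ cannot be lowered. If $r<s<m$ and $q=sn-\Delta$, where $\Delta\to\infty$ and $\Delta=o(n^{2/3})$, then with probability tending to one the constrained problem and all sufficiently weakly regularized problems have local minimizers of rank $s$ with diverging relative error.

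**Keywords:** low-rank problem; $l_2^2$-$l_p^p$ minimization; spurious local minimizer; lower bound analysis; random matrix

**AMS Subject Classification:** 90C26; 15A83; 60B20

## 1. Introduction

A standard way to recover a low-rank matrix $X_R\in\Re^{m\times n}$ from linear measurements $b=\mathcal A(X_R)\in\Re^q$ is to penalize the singular values. For $p\in(0,1)$ and $\epsilon\ge0$, let

$$\Phi_\epsilon(X):=\frac1p\sum_{i=1}^m(\sigma_i^2(X)+\epsilon^2)^{p/2}.$$

For $\tau>0$, we denote by $P(\tau,\epsilon)$ the problem

$$\min_{X\in\Re^{m\times n}}\ \frac12\|\mathcal A(X)-b\|_2^2+\tau\Phi_\epsilon(X), \tag{1}$$

and by $P(0,\epsilon)$ its constrained limit

$$\min\ \Phi_\epsilon(X)\quad\text{s.t.}\quad\mathcal A(X)=b. \tag{2}$$

The choice $\epsilon=0$ in (1) gives the $l_2^2$-$l_p^p$ model, and $\epsilon>0$ gives the smoothing model of Lu, Zhang and Wu [9].

These problems are non-convex, so one needs information about all their local minimizers. Extending the vector theory of Chen *et al.* [4], Lu *et al.* [9] bounded the nonzero singular values of local minimizers from below; see also [10]. It follows from [9, Theorem 2.8] that a local minimizer of $P(\tau,0)$ with value at most $\|b\|_2^2/2$ has rank at most $r$ once

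$$\tau\ge\Big(\frac{p}{2(r+1)}\Big)^{1-p}\|b\|_2^{2-p}\mu_A^p, \tag{3}$$

where $\mu_A$ is an explicit upper bound for $\|\mathcal A\|$. Accurate recovery, however, needs a small $\tau$. We therefore ask when the threshold (3) can be replaced by zero.

The vector case suggests that it cannot. Every basic solution of an underdetermined linear system is a local minimizer of the $l_p$ quasi-norm [7]. For matrices, the recovery theorems in [13,19] concern global minimizers. The landscape theorems in [3,8,11] concern factorized models with a prescribed search rank, under restricted isometry conditions that depend on that rank. McRae and Zhang [11] also showed that a larger search rank can create spurious local minimizers, and observed this numerically for Gaussian measurements. We know of no earlier result that excludes spurious local minimizers of every rank for (2) with $\epsilon=0$ and underdetermined Gaussian measurements.

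In this paper, we treat Gaussian measurements of a matrix $X_R$ of rank $r$, with $m$ fixed and $n\to\infty$. The answer depends on the distance from $q$ to the multiples of $n$. The following statements hold with probability tending to one.

(a) Let $(2r+\gamma)n\le q\le mn$ with $\gamma>0$ fixed, and let this distance be at least $n^{2/3}\log^3n$. Then every local minimizer of $P(\tau,\epsilon)$ satisfies $\sigma_{r+1}(X)\le\epsilon/\sqrt{1-p}$, for all $\tau,\epsilon\ge0$ and all $p$. Moreover, $X_R$ is the only local minimizer of $P(0,0)$.

(b) Let $q=sn-\Delta$, where $r<s<m$, $\Delta\to\infty$ and $\Delta=o(n^{2/3})$, and fix $p$. Then $P(\tau,0)$ has a local minimizer of rank $s$, far from $X_R$, for every sufficiently small $\tau\ge0$. We call such sample sizes *resonant*.

(c) Hence the exponent $2/3$ is sharp. When $m\ge2r+2$, additional measurements first create spurious local minimizers and then remove them again.

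The exponent has an informal explanation. The smallest solution of $\mathcal A(X)=b$ with a given $s$-dimensional column space is very large when $q$ is close to $sn$, as in double descent [2]. As the column space varies, its norm has relative fluctuations of size $\Delta^{-1/2}$ over distances $(\Delta/n)^{1/2}$. Near a critical point of the mean, the mean has relative variation only $O(\Delta/n)$ over such distances. The fluctuations dominate when $\Delta\ll n^{2/3}$.

We use the reweighted least squares form of the penalty, as in [1,9,12], and the leave-one-out method for sample covariance matrices [18]. Viewing an estimator as a shrinkage of the signal plus isotropic noise is an idea from approximate message passing [6].

Section 2 gives uniform estimates for a weighted least squares system. Section 3 applies them to prove (a). Section 4 proves (b) and (c), and Section 5 concludes. We close this section with notation and some known facts.

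- We write $\mathcal A(X)=(\langle A_l,X\rangle)_{l=1}^q$, where the entries of the $A_l$ are independent $N(0,1/q)$ variables. We set $\alpha:=q/n$. The operator norm is $\|\cdot\|$, and $\|X\|_p^p:=\sum_i\sigma_i^p(X)$.
- The matrix $X_R$ is deterministic and has rank $r\ge1$. By rotation invariance, we assume that it lies in the space $\mathcal L$ of matrices supported on the first $r$ columns. We write $X=X^\parallel+X^\perp$ with $X^\parallel\in\mathcal L$ and $X^\perp\perp\mathcal L$.
- An estimate holds *with overwhelming probability* (w.o.p.) if, for every fixed $K$, it holds with probability at least $1-n^{-K}$ for large $n$. The positive constants $c,C$ and those in $O(\cdot)$ may depend on $m,\gamma,K$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence to zero in probability.
- Let $G$ be a standard Gaussian $l\times N$ matrix with $l\le N$. By [5] and [15], respectively, for $x>0$,

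$$\mathbb P\Big(\max_i|\sigma_i(G)-\sqrt N|>\sqrt l+x\Big)\le2e^{-x^2/2}, \tag{4}$$

$$\mathbb P\big(\sigma_l(G)\le x(\sqrt N-\sqrt{l-1})\big)\le(Cx)^{N-l+1}+e^{-cN}. \tag{5}$$

- For the same $G$, let $R=(GG^{\mathrm T})^{-1}$ and $d=N-l+1>4$. Then $1/(v^{\mathrm T}Rv)$ has law $\chi_d^2$ for every fixed unit vector $v$. The inverse Wishart moments [14] give

$$\mathbb E\operatorname{Tr}R=\frac l{d-2},\qquad\operatorname{Var}\operatorname{Tr}R=\frac{2l}{(d-2)^2(d-4)}\Big(1+\frac{l-1}{d-1}\Big). \tag{6}$$

- For a standard Gaussian vector $g$ and an independent matrix $M$, the Hanson–Wright inequality [16] gives, w.o.p.,

$$|g^{\mathrm T}Mg-\operatorname{Tr}M|\le C\|M\|_F\log n. \tag{7}$$

## 2. The weighted least squares system

In this section and the next, we assume that

$$(2r+\gamma)n\le q\le mn,\qquad\operatorname{dist}(q,n\mathbb Z)\ge n^{2/3}\log^3n. \tag{8}$$

We use three small quantities:

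$$\delta:=n^{-1/3}\log^3n,\qquad\eta:=\frac{\log n}{\sqrt{n\delta}},\qquad\omega:=\frac{\eta\log^2n}{\delta}=(\log n)^{-3/2}.$$

Let $\mathcal K$ be the compact convex set of symmetric $m\times m$ matrices with $0\preceq\Theta\preceq I$ and $\operatorname{Tr}\Theta\le\alpha$. For $\Theta\in\mathcal K$, put $t=t(\Theta):=1-\operatorname{Tr}\Theta/\alpha$. Given $(E,g)\in\Re^{m\times n}\times\Re^q$, consider the following system in $(N,w)$:

$$tw+\mathcal A(\Theta N)=\mathcal A(E)+g,\qquad\mathcal A^*(w)-(I-\Theta)N=E. \tag{9}$$

For $\Theta$ in the interior of $\mathcal K$, set $D:=\Theta(I-\Theta)^{-1}$ and $R:=(tI+\mathcal AD\mathcal A^*)^{-1}$. Then (9) has the unique solution

$$w=R\big(\mathcal A((I+D)E)+g\big),\qquad N=(I+D)(\mathcal A^*(w)-E). \tag{10}$$

The parameter $\Theta$ lets us treat weights $D$ of all sizes on one compact set.

**Lemma 2.1** *W.o.p., the system (9) is uniquely solvable for every $\Theta\in\mathcal K$, and the solution operator $\mathcal S_\Theta:(E,g)\mapsto(N,w)$ is self-adjoint with $\|\mathcal S_\Theta\|\le C/\delta$.*

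*Proof* For an orthonormal basis $u_1,\dots,u_m$ of $\Re^m$, let $G_i$ be the $q\times n$ matrix of the map $v\mapsto\mathcal A(u_iv^{\mathrm T})$. Apply (4) on a $1/n$-net of bases. W.o.p., $\|\mathcal A\|\le C$ and, for every basis and every $j\le m$,

$$\sigma_{\min}([G_1,\dots,G_j])\ge c|j-\alpha|. \tag{11}$$

It suffices to treat interior $\Theta$, because a uniform bound on the inverse extends to the closure. Self-adjointness then follows from (10).

Let $u_i$ be an eigenbasis of $\Theta$, with eigenvalues $\theta_1\ge\dots\ge\theta_m$. Put $\theta_{m+1}:=0$ and $d_i:=\theta_i/(1-\theta_i)$. Define

$$V:=E-\Theta N,\qquad Y:=\mathcal A^*(w)=E+(I-\Theta)N.$$

Since $\mathcal A(V)=tw-g$, computing $\langle V,Y\rangle$ in two ways gives

$$Q:=t\|w\|_2^2+\langle N,\Theta(I-\Theta)N\rangle=\|E\|_F^2+\langle E,(I-2\Theta)N\rangle+\langle g,w\rangle. \tag{12}$$

Write $a:=\|E\|_F+\|g\|_2$. The definition of $Q$ implies

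$$\|w\|_2\le\sqrt{Q/t},\qquad\|V^{\mathrm T}u_i\|_2\le a+\sqrt{d_iQ},\qquad\|Y^{\mathrm T}u_i\|_2\le a+\sqrt{Q/d_i}.$$

Together with (11), these yield

$$c(j-\alpha)\|w\|_2\le a+\sqrt{Q/d_j}\quad(\alpha<j\le m), \tag{13}$$

$$c(\alpha-j)\|V\|_F\le a+\sqrt{(t+d_{j+1})Q}\quad(1\le j<\alpha). \tag{14}$$

Let $s:=\lfloor\alpha\rfloor$ and $f:=\alpha-s$. By (8), $2\le s<m$ and $\delta\le f\le1-\delta$. Recall that $\alpha t+\sum_i\theta_i=\alpha$.

If $t+\theta_{s+2}<\delta/(2m)$, then $\theta_{s+1}\ge f-\delta/2$, and so $d_{s+1}\ge f/(3(1-f))$. Thus in every case

$$\max\{t,\ d_{s+2},\ (1-f)^2d_{s+1}\}\ge c\delta. \tag{15}$$

By (13) and $\|w\|_2\le\sqrt{Q/t}$, we get $\|w\|_2\le C(a/\delta+\sqrt{Q/\delta})$.

The same bound holds for $\|V\|_F$. If $1-\theta_s\ge\delta/(2m)$, use (14) with $j=s-1$. Otherwise $t+\theta_{s+1}\le f+\delta/2$, so $t+d_{s+1}\le3f/(1-f)$, and we use (14) with $j=s$.

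Since $N=Y-V$, the number $z:=\|N\|_F+\|w\|_2$ satisfies $z\le C(a/\delta+\sqrt{Q/\delta})$. By (12), $Q\le a^2+az$. Hence $z\le Ca/\delta$. ■

For a symmetric matrix $\Psi$, let $\mathcal J_\Psi(N,w):=(\Psi N,-\alpha^{-1}(\operatorname{Tr}\Psi)w)$. Substitution in (9) gives

$$\mathcal S_{\Theta+z\Psi}=(I+z\mathcal S_\Theta\mathcal J_\Psi)^{-1}\mathcal S_\Theta. \tag{16}$$

In particular, $\Theta\mapsto\mathcal S_\Theta$ is $C\delta^{-2}$-Lipschitz on $\mathcal K$. Let $\mathcal T=\mathcal T_\Theta$ be the self-adjoint map $E\mapsto N$ obtained when $g=0$. Its entries are much smaller than the bound on its norm.

**Lemma 2.2** *Fix an interior $\Theta\in\mathcal K$ and an orthonormal eigenbasis $u_i$. W.o.p., all entries of $\mathcal T_\Theta$ in the basis $\{u_ie_l^{\mathrm T}\}$ are $O(\eta)$. The constants do not depend on $\Theta$.*

*Proof* For $\mu=(i,l)$, put $a_\mu:=\mathcal A(u_ie_l^{\mathrm T})$ and $d_\mu:=d_i$. The vectors $a_\mu$ are independent, and

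$$R^{-1}=tI+\sum_\mu d_\mu a_\mu a_\mu^{\mathrm T}.$$

Let $R^\mu$ and $R^{\mu\nu}$ be the inverses obtained by deleting the indicated terms. Inequality (11) remains true w.o.p. after deleting any two columns. Hence (15) shows that all these inverses have norm at most $C/\delta$. Their traces differ from $\operatorname{Tr}R$ by at most $C/\delta$, since the differences have rank at most two.

Set $\bar\rho:=\operatorname{Tr}R/q$, $\rho_\mu:=a_\mu^{\mathrm T}R^\mu a_\mu$ and $\rho_\nu^\mu:=a_\nu^{\mathrm T}R^{\mu\nu}a_\nu$. We use (7) and the bound $\|M\|_F^2\le\|M\|\operatorname{Tr}M$ for $M\succeq0$. W.o.p., for all $\mu\ne\nu$,

$$|\rho_\mu-\bar\rho|+|\rho_\nu^\mu-\bar\rho|+|a_\mu^{\mathrm T}R^{\mu\nu}a_\nu|\le C\eta\sqrt{1+\bar\rho}. \tag{17}$$

The Sherman–Morrison formula applied to $\operatorname{Tr}(R^{-1}R)$, and the definition of $t$, give

$$tq\bar\rho+\sum_\mu\frac{d_\mu\rho_\mu}{1+d_\mu\rho_\mu}=q=tq+\sum_\mu\frac{d_\mu}{1+d_\mu}.$$

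So the numbers $\bar\rho,\rho_\mu$ cannot all exceed $1$, and cannot all be less than $1$. By (17), $\bar\rho=1+O(\eta)$. Finally, (10) and the Sherman–Morrison formula give

$$\mathcal T_{\mu\mu}=\frac{1+d_\mu}{1+d_\mu\rho_\mu}(\rho_\mu-1),\qquad\mathcal T_{\mu\nu}=\frac{1+d_\mu}{1+d_\mu\rho_\mu}\cdot\frac{1+d_\nu}{1+d_\nu\rho_\nu^\mu}\,a_\mu^{\mathrm T}R^{\mu\nu}a_\nu.$$

Both are $O(\eta)$. ■

We can now prove the uniform estimates needed in Section 3.

**Theorem 2.3** *Under (8), the following statements hold w.o.p. for all $\Theta\in\mathcal K$ and all $E\in\mathcal L$ with $\|E\|_F=1$. Here $(N,w)=\mathcal S_\Theta(E,0)$ and $\xi:=\|w\|_2^2/\alpha$.*

(1) $\|N^\parallel\|_F=O(\eta)$.

(2) *$NN^{\mathrm T}=\xi I+O(\omega)$ and $\xi(\alpha-\operatorname{Tr}\Theta^2)=1+O(\omega)$.*

(3) *Let $u_i,u_j$ be orthonormal eigenvectors of $\Theta$, and let $\Gamma:=u_iu_j^{\mathrm T}+u_ju_i^{\mathrm T}$. Then, for all $E'\in\mathcal L$,*

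$$|\langle E'+\Gamma N,\mathcal T(E'+\Gamma N)\rangle|\le C\omega(1+\|E'\|_F^2).$$

*Proof* Apply Lemma 2.2 on an $n^{-3}$-net of interior points of $\mathcal K$. The net has polynomial size, $\dim\mathcal L=mr$, and $\mathcal T_\Theta$ is $C\delta^{-2}$-Lipschitz. This proves part 1.

For part 2, take $\Theta'\in\mathcal K$ and set $\Psi:=\Theta'-\Theta$ and $\varphi(z):=\langle E,\mathcal T_{\Theta+z\Psi}E\rangle$. By (16), $\varphi$ extends analytically to a disc $|z|\le2c\delta$, on which $|\varphi|\le C/\delta$. Moreover,

$$\varphi'(0)=-\langle\Psi,NN^{\mathrm T}-\xi I\rangle.$$

On $[0,c\delta]$, part 1 gives $|\varphi|\le C\eta$, and a Taylor polynomial of degree $O(\log n)$ approximates $\varphi$ within $\eta$. Markov's inequality bounds the derivative of a polynomial of degree $l$ on an interval of length $h$ by $2l^2/h$ times its maximum modulus. Therefore $|\varphi'(0)|\le C\omega$. Taking $\Theta'=uu^{\mathrm T}$ for a unit vector $u$, then $\Theta'=0$, and subtracting, we obtain $\|NN^{\mathrm T}-\xi I\|\le C\omega$.

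Now insert this estimate in (12). The left side is $\xi(\alpha-\operatorname{Tr}\Theta^2)+O(\omega)$. The right side is $1+O(\eta)$ by part 1. This proves part 2. With $s,f$ as in Lemma 2.1, we have $\operatorname{Tr}\Theta^2\le s+f^2\le\alpha-\delta/2$ on $\mathcal K$, so also

$$\|N\|_F^2\le C/\delta. \tag{18}$$

We turn to part 3. Since $\operatorname{Tr}\Gamma=0$, part 2 and polarization give

$$|\langle E',\mathcal T\Gamma N\rangle|=|\langle\mathcal TE',\Gamma\mathcal TE\rangle|\le C\omega\|E'\|_F\qquad(E'\in\mathcal L).$$

In view of this and part 1, it remains to show that

$$|\langle\Gamma N^\perp,\mathcal T\Gamma N^\perp\rangle|\le C\omega. \tag{19}$$

The left side is $C\delta^{-4}$-Lipschitz in the eigenbasis, the eigenvalues and $E$. By a net argument, we may fix all three, with $\Theta$ interior.

Use $u_1,\dots,u_m$ as row coordinates. Let $x,y\in\Re^{n-r}$ be rows $i,j$ of $N^\perp$, and let $T_{ii},T_{ij},T_{jj}$ be the corresponding blocks of $\mathcal T$. By Lemma 2.2, their traces and Frobenius norms are $O(n\eta)$.

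Compose $\mathcal A$ with an independent Haar orthogonal matrix $O$ acting on the last $n-r$ entries of row $i$. This preserves the law of $\mathcal A$. The rotation commutes with $\Theta$ and fixes $E$, so the inner product in (19) becomes

$$(Oy)^{\mathrm T}T_{ii}(Oy)+2(Oy)^{\mathrm T}T_{ij}(O^{\mathrm T}x)+(O^{\mathrm T}x)^{\mathrm T}T_{jj}(O^{\mathrm T}x). \tag{20}$$

Condition on $\mathcal A$. By homogeneity, we may estimate each term for unit vectors $x,y$. The vectors $v:=Oy$ and $O^{\mathrm T}x$ are each uniform on the sphere. By (7), w.o.p. the first and last terms are $O(\eta\log n)$, and $\|T_{ij}^{\mathrm T}v\|_2\le C\eta\sqrt{n\log n}$. Given $v$, we have

$$O^{\mathrm T}x=\langle v,x\rangle y+\sqrt{1-\langle v,x\rangle^2}\,v',$$

where $v'$ is uniform on the unit sphere of $y^\perp$. So w.o.p. the middle term is at most $C\sqrt{\log n/n}\,\|T_{ij}^{\mathrm T}v\|_2=O(\eta\log n)$ in modulus. Thus (20) is $O(\eta\|N\|_F^2\log n)$, and (18) gives (19). ■

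## 3. Rank analysis of local minimizers

In this section, we work on the event of Lemma 2.1 and Theorem 2.3, and the arguments are deterministic. The conditions in [9] are obtained by varying the singular values of a local minimizer. We derive further conditions by rotating its weight matrix.

**Lemma 3.1** *Let $X$ be a local minimizer of $P(\tau,\epsilon)$. If $\tau=\epsilon=0$, assume that $\operatorname{rank}(X)>\alpha$. Put $D_0:=(XX^{\mathrm T}+\epsilon^2I)^{1-p/2}$. Then there is $\kappa>0$ such that $\Theta:=D_0(D_0+\kappa I)^{-1}$ lies in $\mathcal K$ and $t(\Theta)=\tau/\kappa$. For $(Z,w):=\mathcal S_\Theta(0,b)$, the following conclusions hold.*

(1) *$X=\Theta Z$, and $ZZ^{\mathrm T}$ commutes with $\Theta$.*

(2) *Let $u_i$ be a common orthonormal eigenbasis of $\Theta$ and $ZZ^{\mathrm T}$, with eigenvalues $\theta_1\ge\dots\ge\theta_m$ and $\zeta_i^2$, where $\zeta_i\ge0$. Write $\sigma_i=\sigma_i(X)$. If $\sigma_i>0$, then*

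$$(1-\theta_i)\zeta_i=\kappa\sigma_i(\sigma_i^2+\epsilon^2)^{p/2-1}. \tag{21}$$

(3) *If $\theta_i>\theta_j$ and $\Gamma=u_iu_j^{\mathrm T}+u_ju_i^{\mathrm T}$, then*

$$\zeta_j^2-\zeta_i^2\le(\theta_i-\theta_j)\langle\Gamma Z,\mathcal T\Gamma Z\rangle. \tag{22}$$

*Proof* The function $\kappa\mapsto\alpha\tau/\kappa+\operatorname{Tr}(D_0(D_0+\kappa I)^{-1})$ exceeds $\alpha$ for small $\kappa$ and tends to zero at infinity. Choose $\kappa$ where it equals $\alpha$.

On the space of matrices with columns in $\operatorname{range}(D_0)$, the function $\Phi_\epsilon$ is smooth near $X$, with gradient $D_0^\dagger X$ at $X$. The first-order condition therefore gives a vector $y$ with

$$\tau y=b-\mathcal A(X),\qquad X=D_0\mathcal A^*(y).$$

When $\tau=0$, $y$ is a Lagrange multiplier. Substitution in (9) shows that $w=\kappa y$ and $X=\Theta Z$.

For an orthogonal matrix $O$, put $\Theta':=O\Theta O^{\mathrm T}$, $(Z',w'):=\mathcal S_{\Theta'}(0,b)$ and $X':=\Theta'Z'$. Then $b-\mathcal A(X')=tw'$, and

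$$J(\Theta'):=\langle b,w'\rangle=t\|w'\|_2^2+\kappa\langle X',OD_0^\dagger O^{\mathrm T}X'\rangle.$$

The function $M\mapsto\operatorname{Tr}M^{p/2}$ is concave on the positive semi-definite matrices acting on $\operatorname{range}(OD_0)$. Hence

$$\Phi_\epsilon(X')-\Phi_\epsilon(X)\le\tfrac12\langle X',OD_0^\dagger O^{\mathrm T}X'\rangle-\tfrac12\langle X,D_0^\dagger X\rangle.$$

If $\tau>0$, passing from $X$ to $X'$ therefore increases the objective by at most $\tau(J(\Theta')-J(\Theta))/(2\kappa)$. If $\tau=0$, then $X'$ is feasible and the increase is at most $(J(\Theta')-J(\Theta))/(2\kappa)$. Since $X'\to X$ as $O\to I$, the matrix $\Theta$ is a local minimizer of $J$ on its orbit.

The value of $t$ is constant on this orbit. Along any curve in it, (16) gives

$$\dot J=-\langle Z,\dot\Theta Z\rangle,\qquad\ddot J=-\langle Z,\ddot\Theta Z\rangle+2\langle\dot\Theta Z,\mathcal T\dot\Theta Z\rangle.$$

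The vanishing of $\dot J$ for all rotations says that $ZZ^{\mathrm T}$ commutes with $\Theta$. Equation (21) follows from $\sigma_i=\theta_i\zeta_i$ and the definition of $\Theta$. For the rotation in the plane of $u_i,u_j$,

$$\dot\Theta=(\theta_i-\theta_j)\Gamma,\qquad\ddot\Theta=-2(\theta_i-\theta_j)(u_iu_i^{\mathrm T}-u_ju_j^{\mathrm T}).$$

Thus $\ddot J\ge0$ is exactly (22). ■

The next theorem removes the restriction (3).

**Theorem 3.2** *Fix $m,r$ and $\gamma>0$. Let $\mathcal A$ be Gaussian, let $b=\mathcal A(X_R)$, and assume (8). For large $n$, with probability at least $1-1/n$, the following conclusions hold simultaneously for all $p\in(0,1)$ and all $\tau,\epsilon\ge0$.*

(1) *Every local minimizer $X$ of $P(\tau,\epsilon)$ satisfies $\sigma_{r+1}(X)\le\epsilon/\sqrt{1-p}$. In particular, $\operatorname{rank}(X)\le r$ when $\epsilon=0$.*

(2) *$X_R$ is the only local minimizer of $P(0,0)$.*

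(3) *Every local minimizer $X$ of $P(\tau,0)$ of rank $r$ satisfies $\|X-X_R\|_F\le3\sqrt r\,\tau\,\sigma_r(X)^{p-1}$.*

*Proof* For any $\Theta\in\mathcal K$, substitution in (9) shows that

$$(Z,w)=\mathcal S_\Theta(0,b)\quad\Longleftrightarrow\quad(Z-X_R,w)=\mathcal S_\Theta(E,0),\quad E:=(I-\Theta)X_R\in\mathcal L. \tag{23}$$

First suppose that $\mathcal A(X)=b$ and $\operatorname{rank}(X)<\alpha$. Let $\Theta$ be the orthogonal projector onto $\operatorname{range}(X)$. Then $(X,0)=\mathcal S_\Theta(0,b)$. If $E\ne0$, Theorem 2.3(2) contradicts $w=0$. So $E=0$, and (23) gives $X=X_R$.

Since $\alpha$ is not an integer, Lemma 3.1 covers every remaining case. Use its notation, define $E$ by (23), and put $N:=Z-X_R$. Because $\Theta\prec I$, we have $E\ne0$. We measure $X_R,Z,N,w$ and the $\zeta_i$ in units of $\|E\|_F$, so that Theorem 2.3 applies directly. This changes the right side of (21) only by a common positive factor.

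Let $c_l:=\|(Z^\parallel)^{\mathrm T}u_l\|_2$. Theorem 2.3 gives

$$ZZ^{\mathrm T}=Z^\parallel(Z^\parallel)^{\mathrm T}+\xi I+O(\omega),\qquad\zeta_l^2=c_l^2+\xi+O(\omega).$$

The matrix $Z^\parallel$ has rank at most $r$. By Weyl's inequality, at most $r$ of the eigenvalues $\zeta_l^2$ exceed $\xi+C\omega$. So there is a set $\mathcal I$ of $r$ indices such that $c_l^2=O(\omega)$ for $l\notin\mathcal I$.

Also $(I-\Theta)Z^\parallel=E+O(\eta)$, so $\sum_l(1-\theta_l)^2c_l^2=1+O(\eta)$. Hence some $j\in\mathcal I$ satisfies

$$(1-\theta_j)^2c_j^2\ge1/r-O(\omega). \tag{24}$$

Let $i$ be the least index outside $\mathcal I$, so that $i\le r+1$. If $\theta_i>\theta_j$, then (22) and Theorem 2.3(3), with $E'=\Gamma X_R$, give $c_j^2\le C\omega(1+c_j^2)$. This contradicts (24). Therefore

$$\theta_j\ge\theta_i,\qquad\text{and hence}\qquad\sigma_j\ge\sigma_i\ge\sigma_{r+1}. \tag{25}$$

Suppose that $\sigma_{r+1}>\epsilon/\sqrt{1-p}$. The right side of (21) is a decreasing function of the singular value in this range. By (24), (25) and $c_j\le\zeta_j$,

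$$1/r-O(\omega)\le(1-\theta_j)^2\zeta_j^2\le(1-\theta_i)^2\zeta_i^2\le(1-\theta_i)\xi+O(\omega).$$

On the other hand,

$$\operatorname{Tr}\Theta^2\le\theta_i\operatorname{Tr}\Theta+\sum_{l<i}\theta_l(\theta_l-\theta_i)\le\theta_i\alpha+r(1-\theta_i).$$

So $\alpha-\operatorname{Tr}\Theta^2\ge(\alpha-r)(1-\theta_i)$, and Theorem 2.3(2) gives $(1-\theta_i)\xi\le1/(\alpha-r)+O(\omega)$. We arrive at $1/r\le1/(r+\gamma)+O(\omega)$, which is false for large $n$. This proves part 1.

Part 1 and the first step of the proof show that any local minimizer of $P(0,0)$ equals $X_R$. One exists by coercivity, which proves part 2.

For part 3, we may assume $\tau>0$. If $\theta_j=0$, then $j>r$. It follows that $i\le r$ and $\theta_i>0$, contrary to (25). Thus $\sigma_j\ge\sigma_r>0$. Since $\operatorname{Tr}\Theta\le r\le\alpha/2$, we have $\kappa=\tau/t\le2\tau$. In the original units, (21) and (24) give

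$$\|E\|_F^2\le(4r+O(\omega))\tau^2\sigma_r^{2p-2}.$$

Finally, $X_R-X=E-\Theta N$. By Theorem 2.3,

$$\|X_R-X\|_F^2=(1+\xi\operatorname{Tr}\Theta^2+O(\omega))\|E\|_F^2\le(2+O(\omega))\|E\|_F^2.$$

The last two estimates prove part 3. ■

*Remark 1* Local minimizers of rank less than $r$ cannot be excluded when $\tau>0$, because $X=0$ is always a local minimizer of $P(\tau,0)$. No condition on the nonzero singular values of $X_R$ is needed in Theorem 3.2.

## 4. Lower bound analysis

In this section, we show that the exponent $2/3$ in (8) cannot be lowered. Fix $p\in(0,1)$ and an integer $s$ with $r<s<m$. Assume that

$$q=sn-\Delta,\qquad\Delta\to\infty,\qquad\Delta=o(n^{2/3}). \tag{26}$$

After rescaling $X$ and $\tau$, we may assume that $\mathcal A$ has standard Gaussian entries and that $X_R=[S\ \ 0]$, where $S\in\Re^{m\times r}$ and $\|S\|_F=1$. Write $\mathcal A([X_1\ \ X_2])=\mathcal B(X_1)+\mathcal G(X_2)$, with $\mathcal B$ and $\mathcal G$ independent. Set

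$$d:=\Delta-sr+1,\qquad k:=s(m-s),\qquad\ell:=\sqrt{d/q}.$$

The $s$-dimensional subspaces $U\subset\Re^m$ form a Grassmannian of dimension $k$. Let $P_U$ be the orthogonal projector onto $U$. Let $G_U$ be the $q\times s(n-r)$ matrix of $\mathcal G$ restricted to matrices with columns in $U$, and put $R_U:=(G_UG_U^{\mathrm T})^{-1}$. The rank-deficient matrices of this size have codimension $d$. Once $d>k$, a dimension count shows that almost surely $R_U$ exists for every $U$.

Define $e(U):=\|(I-P_U)S\|_F^2$. Let $U_0$ be spanned by $s$ eigenvectors of $SS^{\mathrm T}$, all orthogonal to one leading eigenvector. Then $U_0$ is a critical point of $e$, and $e(U_0)\ge1/r$. Using normal coordinates at $U_0$, put $U_x:=\exp_{U_0}(\ell x)$ for $x\in\Re^k$.

We need one consequence of (4). Let $\Lambda$ be a uniformly random subspace of $\Re^{sn'}$ of dimension $j=o(n)$, where $n'\sim n$. Let $P$ be a fixed orthogonal projector of rank $n'$. Representing $\Lambda$ as the range of a Gaussian matrix, we see that w.o.p.

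$$\|Pz\|_2^2=s^{-1}\Big(1+O\big(\sqrt{(j+\log n)/n}\big)\Big)\|z\|_2^2\qquad\text{for all }z\in\Lambda. \tag{27}$$

The first lemma shows that the relevant random function has an interior minimum on a large ball.

**Lemma 4.1** *Let $g\in\Re^q$ be standard Gaussian and independent of $\mathcal G$, and put*

$$\Xi(x):=\sqrt{d/2}\,\Big(\frac dq\,g^{\mathrm T}R_{U_x}g-1\Big).$$

*Then $\max_{\|x\|_2\le L}|\Xi(x)|=O_P(1)$ for each fixed $L$, and*

$$\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \mathbb P\Big(\min_{\|x\|_2\le L}\Xi(x)\le\min_{\|x\|_2=L}\Xi(x)-1\Big)=1. \tag{28}$$

*Proof* For each $x$, the variable $g^{\mathrm T}R_{U_x}g$ has the law of a ratio $\chi_q^2/\chi_d^2$ of independent variables. Since $d\to\infty$ and $d=o(q)$, $\Xi(x)$ converges in law to $N(0,1)$.

*Step 1: increments.* Let $x,x'$ lie in a fixed ball. Let $\phi_1\ge\dots\ge\phi_s$ be the principal angles between $U_x$ and $U_{x'}$. For large $n$,

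$$c\ell\|x-x'\|_2\le\sin\phi_1\le\phi_1\le C\ell\|x-x'\|_2,$$

with constants independent of the ball. Along the geodesic between the subspaces, the blocks of $G=G_U$ can be written as $G_i\cos(z\phi_i)+H_i\sin(z\phi_i)$, $0\le z\le1$, where the $G_i,H_i$ are independent standard Gaussian matrices. At each $z$, the derivative $\dot G$ is independent of $G$, and its entries are independent with variance at most $\phi_1^2$.

The derivative of $g^{\mathrm T}Rg$ is $-2g^{\mathrm T}R\dot GG^{\mathrm T}Rg$. Given $G$ and $g$, it is centred Gaussian with variance at most $4\phi_1^2\|Rg\|_2^2\,g^{\mathrm T}Rg$.

Rotate $g$ to the first coordinate axis. Let $h^{\mathrm T}$ be the first row of $G$, and let $H$ consist of the other rows. Block inversion gives

$$\|Rg\|_2^2=\frac{(g^{\mathrm T}Rg)^2}{\|g\|_2^2}(1+\|\lambda\|_2^2),\qquad\lambda:=(HH^{\mathrm T})^{-1}Hh,$$

where $\|\lambda\|_2^2$ has law $\chi_{q-1}^2/\chi_{d+1}^2$. By Hölder's inequality, the conditional variance is $O(\phi_1^2q^3/d^4)$ in every fixed moment norm. Integrating along the geodesic, we obtain, for each fixed $j$ and large $n$,

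$$\mathbb E|\Xi(x)-\Xi(x')|^j\le C_j\|x-x'\|_2^j.$$

For $j>k$, Kolmogorov's continuity criterion and scaling now give

$$\mathbb E\sup_{\|x'-x\|_2\le a}|\Xi(x')-\Xi(x)|^j\le C_ja^j. \tag{29}$$

This proves the first assertion.

*Step 2: joint laws.* Put $M_x:=d^{3/2}q^{-1}R_{U_x}$. By (6), $(d/q)\operatorname{Tr}R_{U_x}=1+O_P(1/d)$. Hence

$$\Xi(x)=2^{-1/2}(g^{\mathrm T}M_xg-\operatorname{Tr}M_x)+o_P(1).$$

By (5), $\|M_x\|=O_P(d^{-1/2})$, and so $\|M_x\|_F^2\le\|M_x\|\operatorname{Tr}M_x=O_P(1)$.

Take finitely many points $x$ and diagonalize a linear combination of the $M_x$. Its eigenvalues are uniformly $o_P(1)$, and the sum of their squares is $O_P(1)$. Thus, given $\mathcal G$, the joint characteristic function of the $\Xi(x)$ differs by $o_P(1)$ from that of a centred Gaussian vector with covariances $\operatorname{Tr}(M_xM_{x'})$.

For a single point, this yields $\mathbb E\exp(-z^2\operatorname{Tr}M_x^2/2)\to e^{-z^2/2}$ for every real $z$. Therefore $\operatorname{Tr}M_x^2\to1$ in probability.

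*Step 3: decay of correlations.* We claim that, for fixed $x\ne x'$, with probability tending to one,

$$\operatorname{Tr}(M_xM_{x'})\le C\|x-x'\|_2^{-2}. \tag{30}$$

We use a distance argument from smoothed analysis [17]. Write $G,R$ and $G',R'$ for the matrices at the two points, in the bases of Step 1. Let $P$ be the projector onto the first block of coordinates. By (27), the event

$$\mathcal D:=\{\|Pz\|_2^2\ge\|z\|_2^2/(2s)\text{ for all }z\in\ker G'\}$$

has probability tending to one.

Condition on $G$, and let $v$ be a unit eigenvector of $R$. Use an orthonormal basis of $\Re^q$ that starts with $v$. The rows of $G'$ are then independent Gaussian vectors with covariance at least $(\sin^2\phi_1)P$. We have $1/(v^{\mathrm T}R'v)=\|\Pi h\|_2^2$, where $h^{\mathrm T}$ is the first row and $\Pi$ projects onto the kernel of the other rows.

That kernel contains $\ker G'$. So, on $\mathcal D$, the matrix $\Pi P\Pi$ has at least $d-1$ eigenvalues not less than $1/(2s)$. This eigenvalue condition depends only on the other rows. Given rows that satisfy it, $\|\Pi h\|_2^2$ stochastically dominates $(2s)^{-1}\sin^2\phi_1\cdot\chi_{d-1}^2$. With $a:=4s/(d\sin^2\phi_1)$, it follows that

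$$\mathbb E\big[(v^{\mathrm T}R'v-a)_+\mathbf 1_{\mathcal D}\mid G\big]\le\frac{2s}{\sin^2\phi_1}\,\mathbb E\Big(\frac1{\chi_{d-1}^2}-\frac2d\Big)_+=o(a).$$

Average this over an eigenbasis of $R$, with weights proportional to the eigenvalues. Markov's inequality gives $\operatorname{Tr}(RR')\le2a\operatorname{Tr}R$ with probability tending to one. Since $\ell^2=d/q$, this is (30).

*Step 4: the ball and its boundary.* Put $u:=\sqrt{(2k-1)\log L}$. Choose at least $cL^k$ points in the ball, so far apart that the right side of (30) is at most $1/(4k)$. By Steps 2 and 3, every subsequential limit of the values of $\Xi$ at these points is a mixture of centred Gaussian vectors with unit variances and correlations at most $1/(4k)$.

By Slepian's inequality, the maximum of each such vector stochastically dominates that of a vector with all correlations equal to $1/(4k)$. As $L\to\infty$, the latter is at least $(1-o_P(1))\sqrt{(2k-\frac12)\log L}$. By symmetry, the minimum of $\Xi$ over the ball is less than $-u$, with probability tending to one in the order of limits in (28).

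The sphere has a net of mesh $L^{-1/(4k)}$ with at most $CL^{k-3/4}$ points. The upper limit in $n$ of the probability that $\Xi\le-u+2$ at one of them is at most

$$CL^{k-3/4}e^{-(u-2)^2/2}=L^{-1/4+o(1)}.$$

By (29), the probability that $\Xi$ changes by more than $1$ within the mesh distance of some net point is at most $C_jL^{k-j/(4k)}$. Taking $j>4k^2$, we find that $\Xi\ge-u+1$ on the sphere, with probability tending to one in the same sense. This proves (28). ■

The next lemma lets us pass from the Frobenius norm to the Schatten quasi-norm.

**Lemma 4.2** *Let $\beta:=\sqrt{(\Delta+\log n)/n}$. With probability tending to one, the following holds for all $U$ with $e(U)\ge1/(2r)$. The restriction $A_U$ of $\mathcal A$ to matrices with columns in $U$ is onto, and every solution of $A_UX=b$ has rank $s$ and satisfies*

$$\|X\|_p^2=s^{2/p-1}\|X\|_F^2\,(1+O(\beta^2)). \tag{31}$$

*Proof* Fix $U$. The vector $b_U:=\mathcal A((I-P_U)X_R)$ is independent of $A_U$. Every solution has the form $X=P_UX_R+X'$ with $A_UX'=b_U$. Thus $X'$ lies in $A_U^{-1}(\Re b_U)$, which is a uniformly random subspace of dimension $\Delta+1$.

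Apply (27) to the projectors $X'\mapsto uu^{\mathrm T}X'$, where $u$ runs over an orthonormal basis of $U$ and its normalized pairwise sums. W.o.p., all such $X'$ satisfy

$$X'X'^{\mathrm T}=s^{-1}\|X'\|_F^2(P_U+O(\beta)).$$

Also $\|X'\|_F^2\ge b_U^{\mathrm T}(A_UA_U^*)^{-1}b_U$. The right side has law $e(U)\chi_q^2/\chi_{\Delta+1}^2$, so it is at least $c\beta^{-2}$ w.o.p. Since $\|P_UX_R\|\le1$, we obtain

$$\sigma_s(X)\ge(1-C\beta)\sigma_1(X)>0. \tag{32}$$

By (5) with $x=1/n$, and because $\Delta\to\infty$, we also have $\sigma_{\min}(A_U)\ge n^{-2}$ w.o.p.

These estimates hold simultaneously on an $n^{-4}$-net of the subspaces under consideration, and $\|\mathcal A\|\le C\sqrt n$ w.o.p. Surjectivity follows for every $U$. Let $X$ solve $A_UX=b$, and let $U'$ be a nearest net point. Then

$$P_{U'}X+A_{U'}^\dagger\big(b-\mathcal A(P_{U'}X)\big)$$

is a solution for $U'$ within $Cn^{-3/2}\|X\|_F$ of $X$. So (32) holds for every $U$.

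Finally, the power means of orders $p$ and $2$ have the same value and gradient at $(1,\dots,1)$. Hence (32) implies (31). ■

We are now ready to construct the spurious local minimizers.

**Theorem 4.3** *Fix $1\le r<s<m$ and $p\in(0,1)$. Let $\mathcal A$ be Gaussian, let $b=\mathcal A(X_R)$, and assume (26). With probability tending to one, there is $\tau_0>0$, depending on the instance, such that for every $\tau\in[0,\tau_0]$ the problem $P(\tau,0)$ has a local minimizer $X$ with*

$$\operatorname{rank}(X)=s,\qquad\|X-X_R\|_F\ge c\sqrt{n/\Delta}\,\|X_R\|_F.$$

*For $0<\tau\le\tau_0$, its objective value is less than $\|b\|_2^2/2$.*

*Proof* Let $\psi(U):=\min\{\|X\|_F^2:A_UX=b\}$. Minimizing over the last $n-r$ columns gives

$$\psi(U)=\min_{X_1=P_UX_1}\big\{\|X_1\|_F^2+\langle S-X_1,\mathcal B^*R_U\mathcal B(S-X_1)\rangle\big\}.$$

Fix $L$, and write

$$\frac dq\,\mathcal B^*R_{U_x}\mathcal B=I+\sqrt{2/d}\;W_x.$$

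For each deterministic $E\in\Re^{m\times r}$ of unit norm, $\langle E,W_xE\rangle$ is the function $\Xi(x)$ of Lemma 4.1 with $g=\mathcal B(E)$. By polarization, $\max_{\|x\|_2\le L}\|W_x\|=O_P(1)$. Put $E_x:=(I-P_{U_x})S$. Uniformly on the ball,

$$\frac dq\,\psi(U_x)=e(U_x)+\sqrt{2/d}\,\langle E_x,W_xE_x\rangle+O_P(1/d+d/q).$$

For the upper bound, take $X_1=P_{U_x}S$. For the lower bound, drop $\|X_1\|_F^2$ and complete the square in $P_{U_x}S-X_1$, which is orthogonal to $E_x$.

Since $U_0$ is a critical point, $e(U_x)=e(U_0)+O(L^2d/q)$. Also $E_x=E_0+o(1)$. By (26), both $d/q$ and $\beta^2$ are $o(d^{-1/2})$. This is where $\Delta=o(n^{2/3})$ is used. Lemma 4.2 now gives, uniformly on the ball,

$$\min_{A_{U_x}X=b}\|X\|_p^2=s^{2/p-1}\,\frac qd\,e(U_0)\Big(1+\sqrt{2/d}\,\big(\Xi(x)+o_P(1)\big)\Big), \tag{33}$$

where $\Xi$ is formed with $g=\mathcal B(E_0)/\|E_0\|_F$.

Let $\mathcal C$ be the closed set of matrices whose columns lie in some $U_x$ with $\|x\|_2\le L$. Consider the minimizers of $\|X\|_p$ over $\{X\in\mathcal C:\mathcal A(X)=b\}$. By (28), (33) and Lemma 4.2, each of them has rank $s$, has column space $U_x$ with $\|x\|_2<L$, and has Frobenius norm at least $c\sqrt{n/\Delta}$. The lower limit of the probability of this event tends to one as $L\to\infty$. It therefore suffices to prove the conclusion on this event. From now on the instance is fixed.

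Let $X_0$ be one of these minimizers. For $\tau>0$, let $X_\tau$ minimize the objective of $P(\tau,0)$ over $\mathcal C$. Its value is at most $\tau\Phi_0(X_0)$, which is less than $\|b\|_2^2/2$ for small $\tau$. The same comparison shows that $\|X_\tau\|_p\le\|X_0\|_p$ and that $\mathcal A(X_\tau)\to b$ as $\tau\to0$. So all accumulation points of $X_\tau$ are constrained minimizers over $\mathcal C$. For small $\tau$, the matrix $X_\tau$ thus has the three properties above, with a smaller $c$. Since $\|X_R\|_F=1$, the error bound follows.

It remains to prove local minimality without the restriction to $\mathcal C$. Write a matrix near $X_\tau$ as $X=Y+H$, where $Y$ is its rank-$s$ truncated singular value decomposition. Then $Y\in\mathcal C$ and

$$\|X\|_p^p\ge\|Y\|_p^p+\|H\|_F^p.$$

If $\tau>0$, replacing $X$ by $Y$ changes the residual term by $O(\|H\|_F)$. Since $p<1$, the replacement does not increase the objective.

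If $\tau=0$ and $X$ is feasible, replace $X$ by $Y+A_U^\dagger\mathcal A(H)$, where $U=\operatorname{range}(Y)$. This matrix is feasible and lies in $\mathcal C$. The $p$th power of its quasi-norm is $\|Y\|_p^p+O(\|H\|_F)$, which is at most $\|X\|_p^p$.

In both cases, $X$ is no better than an admissible point of $\mathcal C$, and hence no better than $X_\tau$. ■

Theorem 3.2, with $\gamma=1/2$, and Theorem 4.3 determine the critical exponent.

**Corollary 4.4** *In the noiseless Gaussian model, fix $2r<s<m$, $p\in(0,1)$ and $a\in(0,1)$, and let $q=sn-\lceil n^a\rceil$. As $n\to\infty$, the probability of each of the following events tends to one if $a>2/3$, and to zero if $a<2/3$.*

(1) *$X_R$ is the only local minimizer of $P(0,0)$.*

(2) *For every $\tau>0$, all local minimizers of $P(\tau,0)$ have rank at most $r$.*

*Remark 2* Take $m=4$ and $r=1$. With probability tending to one, $P(0,0)$ has no spurious local minimizer for $q=\lfloor2.5n\rfloor$. It has one of rank three for $q=3n-\lceil\sqrt n\,\rceil$, and again none for $q=\lfloor3.5n\rfloor$.

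## 5. Concluding remarks

For wide matrices with noiseless Gaussian measurements, the threshold on $\tau$ in the rank estimate of [9] can be lowered to zero under (8). At the resonant sample sizes (26) it cannot, even within the level set used in [9]. The two results match in the exponent $2/3$.

Our proofs keep $m$ fixed and use Gaussian rotation invariance, so they do not cover square matrices or matrix completion. They also leave open the logarithmic factor at the transition, the case of bounded $\Delta$, and the part of each excluded interval that lies above the multiple of $n$.

## References

[1] A. Argyriou, T. Evgeniou, and M. Pontil, *Convex multi-task feature learning*, Mach. Learn. 73 (2008), pp. 243–272.

[2] M. Belkin, D. Hsu, and J. Xu, *Two models of double descent for weak features*, SIAM J. Math. Data Sci. 2 (2020), pp. 1167–1180.

[3] S. Bhojanapalli, B. Neyshabur, and N. Srebro, *Global optimality of local search for low rank matrix recovery*, arXiv:1605.07221, 2016.

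[4] X. Chen, F. Xu, and Y. Ye, *Lower bound theory of nonzero entries in solutions of $l_2$-$l_p$ minimization*, SIAM J. Sci. Comput. 32 (2010), pp. 2832–2852.

[5] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[6] D.L. Donoho, A. Maleki, and A. Montanari, *Message-passing algorithms for compressed sensing*, Proc. Natl. Acad. Sci. USA 106 (2009), pp. 18914–18919.

[7] D. Ge, X. Jiang, and Y. Ye, *A note on the complexity of $L_p$ minimization*, Math. Program. 129 (2011), pp. 285–299.

[8] R. Ge, C. Jin, and Y. Zheng, *No spurious local minima in nonconvex low rank problems: A unified geometric analysis*, arXiv:1704.00708, 2017.

[9] Y. Lu, L. Zhang, and J. Wu, *A smoothing majorization method for $l_2^2$-$l_p^p$ matrix minimization*, Optim. Methods Softw. 30 (2015), pp. 682–705.

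[10] Z. Lu and Y. Zhang, *Schatten-$p$ quasi-norm regularized matrix optimization via iterative reweighted singular value minimization*, arXiv:1401.0869, 2014.

[11] A.D. McRae and R.Y. Zhang, *Sharp recovery and landscape guarantees for the nonconvex matrix LASSO*, arXiv:2604.19381, 2026.

[12] K. Mohan and M. Fazel, *Iterative reweighted algorithms for matrix rank minimization*, J. Mach. Learn. Res. 13 (2012), pp. 3441–3473.

[13] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, *A simplified approach to recovery conditions for low rank matrices*, arXiv:1103.1178, 2011.

[14] D. von Rosen, *Moments for the inverted Wishart distribution*, Scand. J. Statist. 15 (1988), pp. 97–109.

[15] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. 62 (2009), pp. 1707–1739.

[16] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013), no. 82.

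[17] A. Sankar, D.A. Spielman, and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl. 28 (2006), pp. 446–476.

[18] J.W. Silverstein and Z.D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, J. Multivariate Anal. 54 (1995), pp. 175–192.

[19] M.-C. Yue and A.M.-C. So, *A perturbation inequality for the Schatten-$p$ quasi-norm and its applications to low-rank matrix recovery*, arXiv:1209.0377, 2012.
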